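# Neural-Linear Contextual Bandits with Regret Controlled by the Mean Offline Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-linear bandit algorithms alternate between learning a representation offline and exploring with a linear model online. For $N$ iterations of $T$ steps and $p$ latent features, Chen, Xie, Liu and Zhao bound the regret by $\widetilde O(N\sqrt{pT}+\sqrt p\,T^{3/2}\sum_n\epsilon_n)$, where $\epsilon_n$ is the worst-case error of the $n$th representation. A single badly represented context can make such a bound vacuous. We propose *rank-stratified elimination* (RSE) and prove the high-probability bound $\widetilde O(\sqrt{pNT}+\sqrt p\,T\sum_n\epsilon_n^{(1)})$, where $\epsilon_n^{(1)}\le\epsilon_n$ is a mean absolute error over the contexts that actually arrive. The errors need not be known. The core of the proof is a new guarantee for misspecified linear contextual bandits: with $K$ arms, $h$ steps, oblivious contexts and per-step errors $\varepsilon_t$, the regret is $\widetilde O(\sqrt{ph\ln K}+\sqrt p\sum_t\varepsilon_t)$. Earlier bounds with this first term paid for the largest error at every step. For large $K$, both terms are optimal up to logarithmic factors.

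**Keywords:** Contextual bandits · Representation learning · Misspecification · Regret bound

## 1 Introduction

Contextual bandits model sequential decisions in which an agent sees a feature vector for each of $K$ arms, pulls one arm, and observes only the reward of that arm. When rewards are non-linear and contexts are high-dimensional, a common approach is to map each context to $p$ latent features with a neural network and to run a linear bandit algorithm on these features [16].

Chen et al. [5] analyse an interconnected version of this approach. The representation is retrained offline $N$ times, and each representation is used for $T$ online steps. Their main theorem bounds the regret in terms of the offline errors $\epsilon_1,\dots,\epsilon_N$. The bound has three weaknesses. Its statistical term is linear in $N$. Its error term carries a factor $T^{3/2}$. Finally, $\epsilon_n$ is a maximum over all contexts, whereas training controls averages.

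The second weakness can be removed with known algorithms for misspecified linear bandits [17], and we remove the first by averaging representations. The third is the main difficulty. Even for one fixed representation, the published algorithms that tolerate a few large errors lose a factor of at least $\sqrt{\min\{K,p\}}$ in the statistical term, up to logarithms.

**Contributions.** This paper removes all three weaknesses. **(1)** We introduce RSE (Sect. 4). It keeps a logarithmic number of regressions, each with a different limit on the influence of a single step, and it splits every feature vector among them. **(2)** We improve the two terms of the bound in [5] by factors of $\sqrt N$ and $\sqrt T$, up to logarithms, and replace the maximum error by a mean absolute error (Theorem 1). For i.i.d. contexts, the population mean error suffices (Corollary 1). **(3)** For misspecified linear contextual bandits, we obtain the finite-arm statistical rate together with an error cost of $\widetilde O(\sqrt p)$ times the *sum* of the errors (Theorem 2). To our knowledge, this combination is new.

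## 2 Related Work

**Classical Contextual Bandits.** With exact linear features fixed in advance, the layered algorithms of Auer [2] and Chu et al. [6] have regret $\widetilde O(\sqrt{ph})$ over $h$ steps. Li et al. [13] sharpen the logarithms. Jin [10] shows that this rate is unattainable in general when features may depend on past observations. Learned features do depend on the past, so pooling data across iterations needs care.

**Misspecified and Corrupted Rewards.** Let $\varepsilon_t$ be the largest error of the linear model over the arms at step $t$. Three measures of total error are in use:
$$C_1=\sum_{t\le h}\varepsilon_t\ \ \le\ \ C_2=\Big(h\sum_{t\le h}\varepsilon_t^2\Big)^{1/2}\ \ \le\ \ C_{\max}=h\max_{t\le h}\varepsilon_t. \tag{1}$$
Table 1 lists the closest results for changing arm sets. Its three middle rows also allow adaptive contexts, and [9] allows errors that depend on the arm just pulled.

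**Table 1.** Regret for one fixed representation, up to logarithms, with $\kappa=\min\{K,p\}$.

| Method | Statistical term | Error term |
|---|---|---|
| Takemura et al. [17] | $\sqrt{ph}$ | $\sqrt p\,C_{\max}$ |
| Foster et al. [8] | $\sqrt{\kappa ph}$ | $\sqrt\kappa\,C_2$ |
| He et al. [9], $C_1$ known | $p\sqrt h$ | $p\,C_1$ |
| EXP4 [3] on a net of parameters | $\sqrt{Kph}$ | $C_1$ |
| Theorem 2 | $\sqrt{ph}$ | $\min\{\sqrt p\,C_1,\sqrt\kappa\,C_2\}$ |

For a *fixed* arm set, Lattimore et al. [12] show that errors must be amplified by about $\sqrt p$. Liu et al. [14] attain the error term $\sqrt p\,C_1$ in that setting and leave the contextual case open. Di and Gu [7] treat stronger corruptions in adversarial linear bandits. Theorem 2 gives the term $\sqrt p\,C_1$ in the contextual case when contexts and errors are oblivious.

**Techniques.** RSE borrows independent layers from [2,6], randomised sampling against corruption from [14,15], and doubly exponential sampling rates from the schedule in [4]. Weighting a step by its inverse uncertainty comes from [9]. Our design step uses the optimality argument of Kiefer and Wolfowitz [11], and our updates use the parallel sum of Anderson and Duffin [1]. The new ingredients are the ordered family of regressions, the splitting of features among them (Lemma 3), and the resulting bias bound (Lemma 6).

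## 3 Problem Formulation and Background

**Problem Setting.** We use the model of [5]. There are $NT$ steps, and iteration $n$ consists of steps $(n-1)T+1,\dots,nT$. At step $t$ the agent sees contexts $x_{t,a}$ for $a\in[K]$, pulls an arm $a_t$, and receives $r_{t,a_t}\in[0,1]$. Rewards at different steps are independent, with means
$$\mu_t(a)=g(x_{t,a}),\qquad g(x)=f_\star(x)^\top\theta_\star,\qquad \theta_\star\in\mathbb R^p,\quad\|\theta_\star\|\le1 .$$
With $a_t^*\in\arg\max_a\mu_t(a)$, the regret is $R_{N,T}=\sum_{t\le NT}(r_{t,a_t^*}-r_{t,a_t})$.

Before iteration $n$, an offline learner supplies a map $f_{n-1}$ with values in $\mathbb R^p$. This map may depend arbitrarily on the past. As in the analysis of [6], on which [5] builds, the contexts are arbitrary but fixed in advance, and the features satisfy $\|f_{n-1}(x)\|\le1$.

We write $\kappa=\min\{K,p\}$ and $\|v\|_M^2=v^\top Mv$. The pseudo-inverse of $M$ is $M^+$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

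**The Existing Bound.** Chen et al. define $\epsilon_n=\max_x|f_{n-1}(x)^\top\theta_\star-g(x)|$. Their Theorem 1 states that, with probability at least $1-\delta$, their algorithm has regret
$$O\Big(\Big(N+T\sum_{n=1}^N\epsilon_n\Big)\sqrt{Tp\ln^3(NTK\ln(T)/\delta)}\Big). \tag{2}$$

## 4 The Rank-Stratified Elimination Framework

RSE keeps regressions indexed by $j=0,1,\dots$, where regression $j$ is intended for arm sets of effective rank about $2^j$. In regression $j$, the influence of any one step is reduced by a factor $2^{-j/2}$. This regression predicts only a component of each feature vector that the current design measures with strength of order at least $2^{-j}$. Passing from design error to prediction error therefore costs a factor $2^{j/2}$, and the two factors cancel.

**Online Exploration.** The online procedure runs for $h$ steps on features $\phi_{t,a}$ with $\|\phi_{t,a}\|\le1$, with confidence parameter $\delta\in(0,1)$. Set
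$$J=1+\lceil\log_2\kappa\rceil,\qquad L=\lceil\log_2\log_2(4h)\rceil,\qquad \iota=\ln(3KhL/\delta),$$
$$\alpha=\sqrt{pJ\ln(1+h)/h},\qquad q_\ell=(\alpha^2\iota)^{2^{-\ell}}\quad(1\le\ell\le L).$$
If $\alpha\sqrt{J\iota}>1/3$, the procedure plays arbitrarily. Otherwise it uses $L$ layers. Each layer has its own matrices $V_j$ and vectors $b_j$ for $0\le j<J$.

Suppose a step reaches a layer with a set $S$ of active arms, and omit the index $t$. The deterministic subroutine DESIGN of Appendix A returns a number $\omega\ge\alpha$ and a distribution $\pi$ on $S$. It uses only the active features and the matrices $V_j$. For $0\le j<J$, define
$$\Sigma=\sum_{a\in S}\pi(a)\phi_a\phi_a^\top,\quad A_j=2^{-j}\omega^2V_j,\quad F_j=A_j(A_j+\Sigma)^{-1},\quad P_j=F_j\Sigma. \tag{3}$$
Put $A_J=F_J=P_J=0$, and give the step the weight $w=\alpha/\omega\le1$. Split each active feature as $\phi_a=\sum_{j<J}z_j(a)$, where
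$$z_0(a)=(I-F_1)\phi_a,\qquad z_j(a)=(F_j-F_{j+1})\phi_a\quad(1\le j<J). \tag{4}$$
The reward predictor and the width in layer $\ell$ are
$$\hat\mu(a)=\sum_{j<J}z_j(a)^\top V_j^{-1}b_j,\qquad \beta=10\,\omega\sqrt{J\iota/q_\ell}. \tag{5}$$

**Algorithm 1.** Online exploration in RSE

*Initialisation:* $V_j\leftarrow I$ and $b_j\leftarrow0$ for all $j<J$, in every layer.

For $t=1,\dots,h$:

1. Set $S\leftarrow[K]$.
2. For $\ell=1,\dots,L$, using the variables of layer $\ell$:
   - Call DESIGN and compute (3)–(5).
   - Update $V_j\leftarrow V_j+wP_j$ for all $j<J$.
   - With probability $q_\ell$, *claim* the step: pull $a\sim\pi$, update $b_j\leftarrow b_j+q_\ell^{-1}w\,r_{t,a}F_j\phi_{t,a}$ for all $j<J$, and go to step $t+1$.
   - Otherwise set $S\leftarrow\{a\in S:\hat\mu(a)\ge\max_{a'\in S}\hat\mu(a')-2\beta\}$.
3. If no layer claimed the step, pull any arm in $S$.

Algorithm 1 stores $O(LJp^2)$ numbers between steps. Each step requires matrix operations and a polylogarithmic number of concave log-determinant programs.

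**Offline Representation Learning.** The offline learner is left unrestricted. We group the iterations into epochs. For $i=0,\dots,\lfloor\log_2N\rfloor$, epoch $i$ consists of the iterations $n\le N$ with $2^i\le n<2^{i+1}$. In this epoch, RSE runs a fresh copy of Algorithm 1 with confidence parameter $\delta/(2N)$ on the averaged features
$$\phi_{t,a}=\frac1{|G_i|}\sum_{n\in G_i}f_{n-1}(x_{t,a}),\qquad G_i=\{n\in\mathbb N:2^{i-1}<n\le2^i\}. \tag{6}$$
All maps in this average are available when the epoch starts.

## 5 Regret Analysis

We measure a representation only on the contexts that arrive after it is trained. Let
$$e_{n,t}=\max_{a\in[K]}\big|f_{n-1}(x_{t,a})^\top\theta_\star-g(x_{t,a})\big|.$$
For $s\in\{1,2\}$, define the *mean offline errors*
$$\epsilon_n^{(s)}=\max_{n\le m\le N}\Big(\frac1{mT}\sum_{t=(n-1)T+1}^{mT}e_{n,t}^{\,s}\Big)^{1/s}. \tag{7}$$
They satisfy $\epsilon_n^{(1)}\le\epsilon_n^{(2)}\le\epsilon_n$. Our main result follows. The theorems and the corollary in this section are proved in Appendix B.

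**Theorem 1.** *Let $\Gamma=\ln(2p)\sqrt{\ln(2NT)}$. With probability at least $1-\delta$, the regret of RSE is*
$$O\left(\ln\ln(16NT)\left[\Gamma\sqrt{pNT\ln\frac{2KNT}\delta}+T\min\Big\{\Gamma\sqrt p\sum_{n=1}^N\epsilon_n^{(1)},\ \sqrt\kappa\sum_{n=1}^N\epsilon_n^{(2)}\Big\}\right]\right).$$

*Remark 1.* Up to logarithms, the first term is smaller than in (2) by a factor $\sqrt N$, and the second by a factor of at least $\sqrt T$. The logarithmic factor in our first term is slightly larger. Both bounds are stated for the representations produced during the run, and neither asserts that training succeeds.

Theorem 1 rests on the following guarantee for one representation.

**Theorem 2.** *Let the features $\phi_{t,a}$ and means $\mu_t(a)$ be arbitrary but fixed in advance, and let $\gamma=J\sqrt{\ln(1+h)}$. For any $\theta$ with $\|\theta\|\le1$, put $\varepsilon_t=\max_a|\mu_t(a)-\phi_{t,a}^\top\theta|$ and define $C_1,C_2$ by (1). With probability at least $1-\delta$, Algorithm 1 satisfies*
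$$\sum_{t=1}^h\big(\mu_t(a_t^*)-\mu_t(a_t)\big)=O\Big(L\Big[\gamma\sqrt{ph\iota}+\min\{\gamma\sqrt p\,C_1,\ \sqrt\kappa\,C_2\}\Big]\Big).$$

*Remark 2.* Suppose the representation has an error of constant size on $\sqrt h$ unknown steps and is exact elsewhere. Theorem 2 gives $\widetilde O(\sqrt{ph})$, the rate for exact features. The first row of Table 1 is vacuous. The next three give $\sqrt{\kappa ph}+\sqrt\kappa\,h^{3/4}$, $p\sqrt h$ and $\sqrt{Kph}$, respectively.

*Remark 3.* Known constructions show that both terms are needed. Let $H=NT$. With exact features, $K\ge2$ and $H\ge p^2$, every algorithm has worst-case expected regret $\Omega(\sqrt{pH})$ [6].

For the error term, we follow [12]. Let $K\ge2H$ and $\eta=2\sqrt{(\ln K)/p}$. Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_K\in\mathbb R^p$ with $|u_a^\top u_{a'}|\le\eta$ for $a\ne a'$. Let every representation give arm $a$ the feature $u_a$. A uniformly random arm $a^*$ pays $\Delta=\min\{1,\varepsilon/\eta\}$, and all other arms pay zero. With $\theta_\star=\Delta u_{a^*}$, all errors are at most $\varepsilon$. Any algorithm misses $a^*$ throughout with probability at least $1/2$, so its expected regret is at least $H\Delta/2$.

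Thus, for $H\ge p^2$ and $2H\le K\le\mathrm{poly}(H)$, the minimax regret under $\epsilon_n^{(1)}\le\varepsilon$ is $\widetilde\Theta(\min\{H,\sqrt{pH}+\sqrt p\,\varepsilon H\})$. We do not claim that the coefficient of $C_1$ is optimal for small $K$.

**Corollary 1.** *Suppose the tuples $(x_{t,1},\dots,x_{t,K})$ are i.i.d. Let $\rho_n=\mathbb E\max_a|f_{n-1}(x_a)^\top\theta_\star-g(x_a)|$, where the expectation is over a fresh tuple. With probability at least $1-2\delta$, the regret of RSE is*
$$\widetilde O\Big(\sqrt{pNT}+\sqrt p\,T\sum_{n=1}^N\rho_n\Big).$$

## 6 Conclusion

We have shown that a neural-linear bandit algorithm can attain the statistical rate of an exact linear model while paying only for the mean absolute error of its learned representations. The algorithm does not need to know the errors or the steps at which they occur. Our analysis does not determine the best coefficient of $C_1$ for small $K$, and it does not cover errors chosen adaptively within an epoch.

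## Appendix A: The Design Subroutine

Throughout Lemmas 1–6 we assume $\alpha\sqrt{J\iota}\le1/3$. Note that $\iota>1$.

Fix an active set $S$ and matrices $V_j\succeq I$. Let $\mathcal X$ be the span of the active features, so that $\dim\mathcal X\le\kappa\le2^{J-1}$. Call a distribution $\pi$ on $S$ *spanning* if its matrix $\Sigma$ has range $\mathcal X$. For $\omega>0$ and a spanning $\pi$, use (3) to define
$$\lambda_j(a)=2^{-j}\phi_a^\top(A_j+\Sigma)^+\phi_a\quad(0\le j\le J),\qquad \sigma=\sum_{j<J}2^{-j}\operatorname{tr}\big((A_j+\Sigma)^{-1}\Sigma\big).$$

**DESIGN.** For $\omega=\alpha,2\alpha,4\alpha,\dots$, use a fixed rule to find a spanning $\pi_\omega$ such that
$$\sum_{j\le J}\lambda_j(a)\le\sigma+1\quad\text{for all }a\in S. \tag{8}$$
Stop at the first $\omega$ for which $(\omega,\pi_\omega)$ has $\sigma\le1/2$. Return this $\omega$, together with $\pi=\pi_\omega$ if $\omega=\alpha$, and $\pi=(\pi_\omega+\pi_{\omega/2})/2$ otherwise.

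**Lemma 1.** *DESIGN is well defined, and its output satisfies:*

- *(a) $\sum_{j\le J}\lambda_j(a)\le3$ for all $a\in S$;*
- *(b) $\Sigma\preceq3A_0$;*
- *(c) $\alpha\omega\le1$, and either $\omega=\alpha$ or $\sigma\ge1/16$.*

*Proof.* Consider the concave function of $\pi$ given by
$$\sum_{j<J}2^{-j}\ln\det(A_j+\Sigma)+2^{-J}\ln\det(\Sigma|_{\mathcal X}),$$
where an empty determinant equals one. It attains its maximum over the simplex at a spanning distribution. Its partial derivative in $\pi(a)$ is $\sum_{j\le J}\lambda_j(a)$. At a maximiser, each partial derivative is at most their $\pi$-average, which equals $\sigma+2^{-J}\dim\mathcal X\le\sigma+1/2$. Hence (8) can be met, with slack $1/2$.

Since $V_j\succeq I$, we have $\sigma\le\sum_{j<J}2^{-j}\operatorname{tr}(A_j^{-1}\Sigma)\le J/\omega^2$. The search therefore stops with $\omega\le3\sqrt J$, which gives $\alpha\omega\le1$.

Let $\Sigma'$ be the matrix of $\pi_\omega$ at the final $\omega$. For $\pi_\omega$, the sum in (8) is at most $3/2$. The returned design has $\Sigma\succeq\Sigma'/2$, and both matrices have range $\mathcal X$. Each $\lambda_j(a)$ thus at most doubles, proving (a).

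The stopping rule gives $\operatorname{tr}((A_0+\Sigma')^{-1}\Sigma')\le1/2$, so $\Sigma'\preceq A_0$. The term $j=0$ of (8) then gives $\phi_a\phi_a^\top\preceq\frac32(A_0+\Sigma')\preceq3A_0$ for all $a\in S$. Averaging over $\pi$ proves (b).

Finally, suppose $\omega>\alpha$. The $j$th trace in $\sigma$ is the sum of $\psi(x)=x/(1+x)$ over the eigenvalues $x$ of $A_j^{-1/2}\Sigma A_j^{-1/2}$. At $(\omega,\pi)$, this matrix dominates $1/8$ of its value at $(\omega/2,\pi_{\omega/2})$, where $\sigma>1/2$. Since $\psi$ is increasing and $\psi(x/8)\ge\psi(x)/8$, the output has $\sigma\ge1/16$. ∎

## Appendix B: Proofs of the Regret Bounds

### B.1 Splitting the Features

The first lemma collects standard properties of the parallel sum [1].

**Lemma 2.** *Let $A\succ0$, $\Sigma\succeq0$, $F=A(A+\Sigma)^{-1}$ and $P=F\Sigma$. Then $P=\Sigma-\Sigma(A+\Sigma)^{-1}\Sigma$, the matrix $P$ is non-decreasing in $A$, and*
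$$0\preceq P\preceq A,\qquad P\preceq\Sigma,\qquad F\Sigma F^\top\preceq P.$$
*If $\Sigma\preceq3A$, then $\Sigma\preceq4P$.*

*Proof.* The formula for $P$ follows from $F=I-\Sigma(A+\Sigma)^{-1}$. Direct minimisation gives
$$u^\top Pu=\min_v\big\{\|u-v\|_A^2+\|v\|_\Sigma^2\big\},$$
with minimiser $v=F^\top u$. This yields monotonicity and the displayed inequalities. The last claim follows from $\|u\|_\Sigma^2\le4\big(\frac13\|u-v\|_\Sigma^2+\|v\|_\Sigma^2\big)$. ∎

**Lemma 3.** *In any layer and at any step, every active arm $a$ and all vectors $v_0,\dots,v_{J-1}$ satisfy*
$$\Big(\sum_{j<J}z_j(a)^\top v_j\Big)^2\le24\sum_{j<J}2^j\|v_j\|_{P_j}^2. \tag{9}$$
*Moreover,*
$$\sum_{j<J}\|z_j(a)\|_{V_j^{-1}}^2\le24\omega^2,\qquad \sum_{j<J}\|wF_j\phi_a\|_{V_j^{-1}}^2\le3\alpha^2. \tag{10}$$

*Proof.* The ordering $V_0\succeq\dots\succeq V_{J-1}\succeq I$ holds initially. Whenever it holds, the $A_j$ are ordered in the same way, and Lemma 2 gives
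$$\Sigma\succeq P_0\succeq\dots\succeq P_J=0.$$
The update therefore preserves the ordering, so both chains hold at every step.

Put $D_0=\Sigma-P_1$ and $D_j=P_j-P_{j+1}$ for $1\le j<J$. Then
$$0\preceq D_j\preceq\Sigma-P_{j+1},\qquad D_j\preceq4P_j.$$
For $j=0$, the last inequality uses Lemma 1(b) and Lemma 2.

Let $u=\Sigma^+\phi_a$. Since $\pi$ is spanning, $\Sigma u=\phi_a$. Hence $z_j(a)=D_ju$ and $\|u\|_{\Sigma-P_{j+1}}^2=2^{j+1}\lambda_{j+1}(a)$, including when $j+1=J$. It follows that
$$|z_j(a)^\top v_j|\le\|u\|_{D_j}\|v_j\|_{D_j}\le\sqrt{8\lambda_{j+1}(a)}\;2^{j/2}\|v_j\|_{P_j}.$$
Cauchy–Schwarz and Lemma 1(a) now give (9).

For the first part of (10), apply (9) with $v_j=V_j^{-1}z_j(a)$ and use $2^jP_j\preceq\omega^2V_j$. For the second, note that
$$F_j^\top V_j^{-1}F_j=2^{-j}\omega^2(A_j+\Sigma)^{-1}A_j(A_j+\Sigma)^{-1}\preceq2^{-j}\omega^2(A_j+\Sigma)^{-1}.$$
The sum is therefore at most $w^2\omega^2\sum_j\lambda_j(a)\le3\alpha^2$. ∎

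### B.2 Analysis of One Layer

Give each layer, and the final rule in line 3, its own random coins and its own independent copy of the reward table. This does not change the law of the pulled arms, because each step reveals a single reward, after the arm has been chosen.

Fix a layer, write $q$ for its sampling rate, and condition on the coins and tables of all earlier layers. Those layers never use this layer's data. The steps that reach the layer, and their active sets, are now deterministic. The matrices $V_j$ are updated whether or not a step is claimed, so all quantities in (3) and (4), and all widths, are deterministic too.

In this subsection, we renumber the steps that reach the layer as $1,2,\dots$; there are at most $h$ of them. Sums run over these steps, and probabilities and expectations are conditional. The subscript $t$ on $V_{t,j}$ and $b_{t,j}$ denotes the value before step $t$. By Lemma 2 and Lemma 1(c),
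$$w_tP_{t,j}\preceq2^{-j}\alpha\omega_tV_{t,j}\preceq V_{t,j}. \tag{11}$$

**Lemma 4 (widths).** *We have $\sum_t\omega_t\le33\alpha h$. Equivalently, $\sum_t1/w_t\le33h$.*

*Proof.* By (11) and the inequality $\ln(1+x)\ge x/2$ on $[0,1]$,
$$\sum_{j<J}\ln\frac{\det V_{t+1,j}}{\det V_{t,j}}\ge\frac{w_t}2\sum_{j<J}\operatorname{tr}(V_{t,j}^{-1}P_{t,j})=\frac{\alpha\omega_t\sigma_t}2.$$
Since $w_tP_{t,j}\preceq\Sigma_t\preceq I$, the left side sums over $t$ to at most $Jp\ln(1+h)=\alpha^2h$. By Lemma 1(c), the steps with $\omega_t>\alpha$ therefore contribute at most $32\alpha h$ to $\sum_t\omega_t$. The remaining steps contribute at most $\alpha h$. ∎

We use two standard bounds for independent random variables $Z_s$. Both follow from Markov's inequality and $e^x\le1+x+x^2$ for $|x|\le1$.

- **(F1)** If $\sum_s\mathbb EZ_s^2\le\nu$ and $Z_s^2\le\nu/\iota$ for all $s$, then $|\sum_s(Z_s-\mathbb EZ_s)|\le2\sqrt{\nu\iota}$ with probability at least $1-2e^{-\iota}$.
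- **(F2)** If $Z_s\in[0,1]$ and $y>0$, then $\sum_sZ_s\le2\sum_s\mathbb EZ_s+y$ with probability at least $1-e^{-y}$.

**Lemma 5 (noise).** *For each step $t$ and active arm $a$, we have $|\hat\mu_t(a)-\mathbb E\hat\mu_t(a)|\le\beta_t$ with probability at least $1-2e^{-\iota}$.*

*Proof.* Let $v_j=V_{t,j}^{-1}z_{t,j}(a)$. Then $\hat\mu_t(a)=\sum_{s<t}Z_s$, where $Z_s=0$ if the layer does not claim step $s$, and otherwise
$$Z_s=\frac{w_s\,r_{s,a_s}}q\sum_{j<J}v_j^\top F_{s,j}\phi_{s,a_s}.$$
These variables are independent. Using $w_s\le1$, Lemma 2 and (10),
$$\sum_{s<t}\mathbb EZ_s^2\le\frac Jq\sum_{j<J}\sum_{s<t}w_s\|v_j\|_{P_{s,j}}^2\le\frac Jq\sum_{j<J}\|v_j\|_{V_{t,j}}^2\le\frac{24J\omega_t^2}q=:\nu.$$
Since $V_{s,j}\preceq V_{t,j}$, Cauchy–Schwarz and both parts of (10) give $Z_s^2\le72\omega_t^2\alpha^2/q^2$. This is at most $\nu/\iota$, because $q\ge q_1=\alpha\sqrt\iota\ge3\alpha^2\iota$. Now apply (F1), noting that $2\sqrt{\nu\iota}\le\beta_t$. ∎

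**Lemma 6 (bias).** *Let $B_t$ be the maximum of $|\mathbb E\hat\mu_t(a)-\mu_t(a)|$ over the active arms. Then*
$$\sum_tB_t=O\big(\sqrt{\kappa h}+\min\{\gamma\sqrt p\,C_1,\ \sqrt\kappa\,C_2\}\big).$$

*Proof.* Define
$$d_{t,j}=V_{t,j}^{-1}\,\mathbb Eb_{t,j}-\theta,\qquad E_j=\Big(\sum_tw_t\|d_{t,j}\|_{P_{t,j}}^2\Big)^{1/2}.$$
Since $\sum_jz_{t,j}(a)=\phi_{t,a}$, inequality (9) gives
$$B_t\le\varepsilon_t+\Big(24\sum_{j<J}2^j\|d_{t,j}\|_{P_{t,j}}^2\Big)^{1/2}.$$
By Cauchy–Schwarz and Lemma 4,
$$\sum_tB_t\le C_1+29\Big(h\sum_{j<J}2^jE_j^2\Big)^{1/2}. \tag{12}$$

Fix $j$ and omit it from the subscripts of vectors and matrices. Put
$$\xi_t=w_tF_t\sum_a\pi_t(a)\phi_{t,a}\big(\mu_t(a)-\phi_{t,a}^\top\theta\big).$$
The expected increment of $b_t$ is $w_tP_t\theta+\xi_t$. Therefore
$$V_td_t=-\theta+\sum_{s<t}\xi_s. \tag{13}$$
For every vector $v$, Cauchy–Schwarz under $\pi_t$ and Lemma 2 give
$$|\xi_t^\top v|\le w_t\varepsilon_t\|F_t^\top v\|_{\Sigma_t}\le w_t\varepsilon_t\|v\|_{P_t}\le2^{-j/2}\alpha\,\varepsilon_t\|v\|_{V_t}. \tag{14}$$
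In particular, $\|\xi_t\|_{V_t^{-1}}\le2^{-j/2}\alpha\varepsilon_t$.

*The bound in terms of $C_1$.* By (11), the eigenvalues of $V_t^{-1/2}w_tP_tV_t^{-1/2}$ lie in $[0,1]$, where $x\le2x/(1+x)$. Hence
$$w_tV_t^{-1}P_tV_t^{-1}\preceq2\,(V_t^{-1}-V_{t+1}^{-1}).$$
Telescoping gives, for every vector $\xi$ and step $s$,
$$\sum_{t\ge s}w_t\|V_t^{-1}\xi\|_{P_t}^2\le2\|\xi\|_{V_s^{-1}}^2.$$
Now $E_j$ is a seminorm of the sequence $(d_t)$. By (13), this sequence is the sum of $(-V_t^{-1}\theta)_t$ and of the sequences $(\mathbf 1\{t>s\}V_t^{-1}\xi_s)_t$ over all $s$. The triangle inequality yields
$$E_j\le\sqrt2\Big(\|\theta\|+\sum_s\|\xi_s\|_{V_s^{-1}}\Big)\le\sqrt2\,\big(1+2^{-j/2}\alpha C_1\big).$$
Since $2^J\le4\kappa$ and $hJ\alpha^2=\gamma^2p$, we obtain
$$h\sum_{j<J}2^jE_j^2\le16\kappa h+4\gamma^2p\,C_1^2. \tag{15}$$

*The bound in terms of $C_2$.* Let $y_t=\|d_{t+1}\|_{P_t}$. By (13), $V_{t+1}d_{t+1}=V_td_t+\xi_t$. Multiply this identity by $2d_{t+1}^\top$, and use (14) and $2d_{t+1}^\top V_td_t\le\|d_{t+1}\|_{V_t}^2+\|d_t\|_{V_t}^2$. This gives
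$$\|d_{t+1}\|_{V_{t+1}}^2+w_ty_t^2\le\|d_t\|_{V_t}^2+2w_t\varepsilon_ty_t\le\|d_t\|_{V_t}^2+\tfrac12w_ty_t^2+2\varepsilon_t^2.$$
As $\|d_1\|_{V_1}\le1$, summing gives $\sum_tw_ty_t^2\le2+4C_2^2/h$.

The vector $v=d_t-d_{t+1}$ satisfies $V_tv=w_tP_td_{t+1}-\xi_t$. By (11) and (14),
$$w_t\|v\|_{P_t}^2\le\|v\|_{V_t}^2\le w_t\|v\|_{P_t}(y_t+\varepsilon_t).$$
Thus $\|d_t\|_{P_t}\le2y_t+\varepsilon_t$, and so $E_j^2\le16+34C_2^2/h$. Consequently,
$$h\sum_{j<J}2^jE_j^2\le64\kappa h+136\kappa\,C_2^2. \tag{16}$$
Substituting (15) and (16) into (12), and using $C_1\le C_2$ and $\gamma\ge\sqrt{\ln2}$, proves the lemma. ∎

### B.3 Proof of Theorem 2

Let $U=\gamma\sqrt{ph\iota}=\alpha h\sqrt{J\iota}$. If $\alpha\sqrt{J\iota}>1/3$, the regret is at most $h<3U$. Assume the opposite case. Then $U\le h/3$, so $\iota=O(h)$ and hence $\iota=O(U)$.

We return to the original step numbers and add the layer as a subscript. By Lemma 5 and a union bound, with probability at least $1-2KhLe^{-\iota}$,
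$$|\hat\mu_{t,\ell}(a)-\mu_t(a)|\le\beta_{t,\ell}+B_{t,\ell} \tag{17}$$
whenever step $t$ reaches layer $\ell$ with arm $a$ active. Assume this event.

Consider one elimination, and let $a^\circ$ be the active arm with the largest mean. By (17), every surviving arm has mean at least $\mu_t(a^\circ)-4\beta_{t,\ell}-2B_{t,\ell}$. If $a^\circ$ is eliminated, the largest prediction exceeds $\hat\mu_{t,\ell}(a^\circ)$ by more than $2\beta_{t,\ell}$. The arm with that prediction survives and has mean at least $\mu_t(a^\circ)-2B_{t,\ell}$. So the best active mean falls by at most $2B_{t,\ell}$ in layer $\ell$.

Since gaps are at most one, every arm $a$ that survives layer $\ell$ satisfies
$$\mu_t(a_t^*)-\mu_t(a)\le c_{t,\ell}+2\sum_{i\le\ell}B_{t,i},\qquad c_{t,\ell}=\min\{1,4\beta_{t,\ell}\}. \tag{18}$$
With $c_{t,0}=1$, this also holds for $\ell=0$ and every arm. By Lemma 6, the bias terms in (18) contribute a total of
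$$O\big(L\big[\sqrt{\kappa h}+\min\{\gamma\sqrt p\,C_1,\sqrt\kappa\,C_2\}\big]\big),$$
and $\sqrt{\kappa h}=O(U)$.

It remains to sum the terms $c_{t,\ell}$. Lemma 4 gives $\sum_t\beta_{t,\ell}\le330\,U/\sqrt{q_\ell}$. A step claimed by layer $\ell$ contributes $c_{t,\ell-1}$. Conditionally on the earlier layers, these numbers are fixed, and the claims are independent with probability $q_\ell$. By (F2), with probability at least $1-e^{-\iota}$, the steps claimed by layer $\ell$ contribute at most
$$2q_\ell\sum_tc_{t,\ell-1}+\iota=O(U).$$
For $\ell=1$, the last bound uses $q_1h\le U$. For $\ell\ge2$, it uses $q_\ell=\sqrt{q_{\ell-1}}$.

Finally, $\alpha^2\iota\ge1/(4h)$, so $q_L\ge(4h)^{-2^{-L}}\ge1/2$. The unclaimed steps therefore contribute at most $4\sum_t\beta_{t,L}=O(U)$.

Adding these contributions gives the stated bound. The total failure probability is at most $(2Kh+1)Le^{-\iota}\le\delta$. ∎

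### B.4 Proof of Theorem 1

Let epoch $i$ have $h_i\le2^iT$ steps and end with iteration $m_i<2^{i+1}$. Conditionally on the history at its start, the features (6) are fixed and have norm at most one. Theorem 2 therefore applies with $\theta=\theta_\star$. With probability at least $1-\delta/2$, its conclusion holds in all epochs.

All the errors $e_{n,t}$ refer to the same $\theta_\star$, so in epoch $i$
$$\varepsilon_t\le\frac1{|G_i|}\sum_{n\in G_i}e_{n,t}. \tag{19}$$
For $s\in\{1,2\}$, Minkowski's inequality, (7) and $|G_i|\ge2^{i-1}$ show that the total errors of the epoch satisfy
$$C_s\le\frac{h_i^{1-1/s}(m_iT)^{1/s}}{|G_i|}\sum_{n\in G_i}\epsilon_n^{(s)}\le4T\sum_{n\in G_i}\epsilon_n^{(s)}.$$
The sets $G_i$ are disjoint subsets of $[N]$, and $\sum_i\sqrt{h_i}\le4\sqrt{NT}$. In every epoch,
$$L=O(\ln\ln(16NT)),\qquad\gamma=O(\Gamma),\qquad\iota=O(\ln(2KNT/\delta)).$$
Summing over the epochs gives the claimed bound for $\sum_t(\mu_t(a_t^*)-\mu_t(a_t))$.

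The difference between $R_{N,T}$ and this sum is a martingale with increments bounded by $2$ in absolute value. By the Azuma–Hoeffding inequality, it is at most $\sqrt{8NT\ln(2/\delta)}$ with probability at least $1-\delta/2$. This is absorbed by the first term of the theorem. ∎

### B.5 Proof of Corollary 1

Conditionally on all contexts, the argument of Sect. B.4 shows that, with probability at least $1-\delta$,
$$R_{N,T}=\widetilde O\Big(\sqrt{pNT}+\sqrt p\sum_iC_{1,i}\Big),$$
where $C_{1,i}$ is the value of $C_1$ in epoch $i$.

Conditionally on the history at the start of epoch $i$ alone, its errors $\varepsilon_t\in[0,2]$ are i.i.d. By (19), their mean is at most $|G_i|^{-1}\sum_{n\in G_i}\rho_n$. Apply (F2) to $\varepsilon_t/2$, and also use the trivial bound $C_{1,i}\le2h_i$. With probability at least $1-\delta/N$,
$$C_{1,i}\le4T\sum_{n\in G_i}\rho_n+2\min\{h_i,\ln(N/\delta)\}\le4T\sum_{n\in G_i}\rho_n+2\sqrt{h_i\ln(N/\delta)}.$$
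A union bound over the epochs and $\sum_i\sqrt{h_i}\le4\sqrt{NT}$ complete the proof. ∎
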